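# Under SETH, the Optimal Accuracy Exponent for Revenue-Utility Assortment Optimization with Totally Unimodular Constraints Is One Half

Claude

*Autonomous unpublished manuscript*

We determine how far the approximation scheme of Sumida et al. (2021) can be accelerated. In their problem, customers follow the multinomial logit model, the constraints are totally unimodular, and the objective is expected revenue plus a multiple of expected utility. Their scheme attains a $1/(1+\rho)$ fraction of the optimum with a number of linear programs proportional to $1/\rho$. We show that a number proportional to $\rho^{-1/2}$ suffices. Our main result is that this exponent is optimal under the Strong Exponential Time Hypothesis (SETH): for no $\epsilon>0$ is there an approximation scheme whose running time is $\rho^{-(1/2-\epsilon)}$ times a polynomial in the input length. The bound holds for assortments with item-specific display location effects, even when there are only two revenue values, every item is more attractive in earlier locations, and the preference weights of the products are within a factor of two of each other. Under the Exponential Time Hypothesis, this application has no exact polynomial-time algorithm. For each of the other four applications in Sumida et al. (2021), a list containing an optimal assortment can be computed in polynomial time.

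*Key words:* multinomial logit, revenue-utility tradeoff, display location effects, approximation schemes, fine-grained complexity

## 1. Introduction

A firm that chooses an assortment affects both its own revenue and the welfare of its customers. Sumida et al. (2021) model this tension by maximizing expected revenue plus $\lambda$ times expected utility under the multinomial logit model with totally unimodular constraints. When $\lambda=0$, one linear program (LP) solves the problem. For general $\lambda$, they obtain a $1/(1+\rho)$-approximation from $O(\rho^{-1}\log(nV_{\max}/V_{\min}))$ LPs, where $n$ is the number of products and $V_{\max}/V_{\min}$ is the ratio of the extreme preference weights. They leave the computational complexity of the problem open.

We ask for the smallest exponent $c$ such that accuracy $\rho$ can be reached in time $\rho^{-c}$ times a polynomial in the input length. An answer has to cover all algorithms, including those that exploit the constraint matrix and never generate candidate assortments. Under the Strong Exponential Time Hypothesis (SETH), the threshold is $c=1/2$.

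**Main Contributions:** Let $S$ denote the length of the input in bits.

*A faster approximation scheme.* For any totally unimodular constraints, $O(1+\sqrt{\bar U/\rho})$ LPs suffice, where $\bar U=O(S)$ is the expected utility of offering every product (Theorem 3.1). This is the easier direction.

*A matching lower bound.* Under SETH, no algorithm reaches accuracy $\rho$ in time $S^{O(1)}\rho^{-(1/2-\epsilon)}$, or even $S^{o(\log S)}\rho^{-(1/2-\epsilon)}$, for any $\epsilon>0$ (Theorem 6.2). The hard instances come from the display location application of Sumida et al. (2021), with $\lambda=1$ and all revenues equal to 2 or 3. Under the weaker Exponential Time Hypothesis (ETH), they cannot be solved exactly in time $S^{o(\log S)}$.

*Encoding a formula with little precision.* To obtain the exponent $1/2$, we must encode a formula with $\nu$ variables at accuracy close to $4^{-\nu}$. This is the precision needed just to distinguish $2^\nu$ points of a parabola from the chords between them, so there is almost none to spare. We build a network of size $2^{O(\sqrt\nu)}$ that traces a parabola at this precision. We then bend the parabola onto a level curve of the objective and retain only the points that represent satisfying assignments (Theorem 5.1). The construction also gives the exponent $1/2$, under SETH, for minimum-product bipartite matching (Corollary 6.3).

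*The other applications.* Under cardinality constraints, discrete price menus, price ladders and precedence constraints, the number of candidate assortments is polynomial (Proposition 7.1). Thus, under ETH, display location is the only hard one among the five applications.

**Related Literature:** Appendix B of Sumida et al. (2021) gives a parametric LP with exponentially many breakpoints. Its variables have exponentially large upper bounds, which stand for exponentially many products, and the authors note that it does not settle the complexity of the problem. Approximation schemes for other objectives that depend on a few linear functions appear in Kern and Woeginger (2007), Goyal et al. (2011) and Mittal and Schulz (2013). Matsui (1996) proves that minimizing a product of two linear functions over a general polytope is NP-hard, which does not identify an exponent. Square-root rates are familiar from the approximation of convex curves (Rote 1992) and from concave quadratic programming (Vavasis 1992). Section 3 uses the same second-order effect.

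The closest constructions to ours concern parametric shortest paths. Carstensen (1983) shows that an $n$-node network can have $n^{\Omega(\log n)}$ breakpoints. Mulmuley and Shah (2001) achieve this with weights of $O(\log^3 n)$ bits and transfer the result to matchings, and Gajjar and Radhakrishnan (2019) extend it to planar graphs. We borrow their device of linking three copies of a smaller network through a register. The step of adding to a register, using it and restoring it is also in the spirit of Ben-Or and Cleve (1992). The precision bounds in these constructions are superpolynomial in the number of breakpoints, whereas we need a nearly quadratic bound, so our weights and analysis are different.

Abboud et al. (2022) prove tight SETH bounds for subset sum and bicriteria paths. Those problems involve exact targets or hard budgets, and their solutions need not maximize any weighted sum of the criteria. Here an optimal assortment always maximizes a combination of two given linear functions, and the whole difficulty lies in finding one scalar multiplier. We know of no earlier tight lower bound on the accuracy exponent for the revenue-utility problem.

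**Organization:** Section 2 states the problem and the hypotheses. Section 3 gives the faster scheme. Section 4 constructs the basic network, Section 5 encodes a formula in it, and Section 6 proves the lower bound. Section 7 treats the other applications, and Section 8 concludes.

## 2. Problem Formulation

Each product $i\in\mathcal N$ has a revenue $r_i\ge0$ and a preference weight $v_i>0$. The no-purchase option has weight $v_0>0$. The feasible assortments form a nonempty set $\mathcal F=\{x\in\{0,1\}^{\mathcal N}:\mathbf Ax\le \mathbf b\}$, where $\mathbf A$ is totally unimodular and $\mathbf b$ is integral. Write
$$R(x)=\sum_{i\in\mathcal N}r_iv_ix_i,\qquad W(x)=v_0+\sum_{i\in\mathcal N}v_ix_i .$$
The expected revenue is $R(x)/W(x)$, and the net expected utility is $\log(W(x)/v_0)$. For $\lambda\ge0$, the problem is
$$Z^*=\max_{x\in\mathcal F}\mathsf{Obj}(x),\qquad \mathsf{Obj}(x)=\frac{R(x)}{W(x)}+\lambda\log\frac{W(x)}{v_0}.\tag{Revenue-Utility}$$
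All data are rational and written in binary. For $\rho\in(0,1]$, an assortment has *accuracy* $\rho$ if it is feasible and $\mathsf{Obj}(x)\ge Z^*/(1+\rho)$.

We use two results of Sumida et al. (2021). By their Theorem 6.1, an assortment that maximizes expected revenue over $\mathcal F$ can be found by solving one LP of polynomial size. Their Theorem 4.1 concerns the piecewise linear function
$$\mathsf{LP}(\gamma)=\max_{x\in\mathcal F}\sum_{i\in\mathcal N}(r_i-\gamma)v_ix_i .$$
It states that a collection containing a maximizer for each $\gamma\in\mathbb R$ contains an optimal solution to the Revenue-Utility problem for each $\lambda$.

In the *display location* application, a product is a pair $(i,l)$ of an item and a location, with revenue $r_i$ and weight $v_{il}$. The feasible assortments are the matchings of items to locations. We call such an instance *simple* if:

- there are $n$ items and $n$ locations, $\lambda=1$, and each $r_i$ is 2 or 3;
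- $v_{i1}>v_{i2}>\dots>v_{in}$ for each item $i$;
- the largest $v_{il}$ is at most twice the smallest.

The hypotheses are those of Impagliazzo and Paturi (2001) and Impagliazzo et al. (2001). ETH implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. SETH states that for each $\epsilon>0$, there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\epsilon)\nu})$.

## 3. A Faster Approximation Scheme

As in Sumida et al. (2021), we maximize expected revenue after shifting all revenues by a common amount. The loss from an inexact shift is of second order, which permits a coarser grid.

**Initialization:** Let $\bar U=\log(1+\sum_i v_i/v_0)$ and $\sigma=\sqrt\rho/6$. Choose an integer $I$ between $\sqrt{\bar U}/\sigma$ and $\sqrt{\bar U}/\sigma+2$. Set $w_0=1$. For $j=1,\dots,I$, choose a rational $w_j$ with $j\sigma\le\sqrt{\log w_j}\le(j+1)\sigma$.

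**Candidates:** For each $j$, let $x^j$ maximize expected revenue over $\mathcal F$ when product $i$ has revenue $r_i+\lambda w_j$.

**Output:** Evaluate each $\mathsf{Obj}(x^j)$ to relative error $\rho/8$, and return the candidate with the largest computed value.

**Theorem 3.1 (Square-Root Scheme)** *The output has accuracy $\rho$. The scheme solves $O(1+\sqrt{\bar U/\rho})$ LPs and runs in time $\rho^{-1/2}(S+\log(1/\rho))^{O(1)}$.*

*Proof:* Let $x^*$ be optimal, and let $U^*=\log(W(x^*)/v_0)\in[0,\bar U]$. Choose $j$ with $\log w_j\le U^*\le\log w_{j+1}$, and set $s=U^*-\log w_j$. Then
$$0\le s=\big(\sqrt{U^*}-\sqrt{\log w_j}\big)\big(\sqrt{U^*}+\sqrt{\log w_j}\big)\le4\sigma\sqrt{U^*}.$$
The shift adds $\lambda w_j(1-v_0/W(x))$ to the expected revenue of $x$, so $x^j$ maximizes $(R(x)-\lambda w_jv_0)/W(x)$. Applying $\log a\ge1-1/a$ with $a=W(x^j)/(v_0w_j)$, we obtain
$$\begin{aligned}\mathsf{Obj}(x^j)&\ge\frac{R(x^j)-\lambda w_jv_0}{W(x^j)}+\lambda(1+\log w_j)\\&\ge\frac{R(x^*)-\lambda w_jv_0}{W(x^*)}+\lambda(1+\log w_j)=Z^*-\lambda(e^{-s}-1+s).\end{aligned}$$
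The loss is at most $\lambda s^2/2\le8\sigma^2\lambda U^*\le\rho Z^*/4$. Inexact evaluation costs at most another factor of $1-\rho/4$, and $(1-\rho/4)^2\ge1-\rho/2\ge1/(1+\rho)$. Finally, $\bar U=O(S)$, and each $w_j$ can be computed with $O(S+\log(1/\rho))$ bits. ■

## 4. A Small Network That Traces a Parabola

In this section, we construct a network of size $2^{O(k)}$ whose arc costs are quadratic in a real parameter $z$. For $2^{k^2}$ different numbers $\tau$, it has a path with cost exactly $(z-\tau)^2$. The cost of every other path stays away from zero.

Fix an integer $D\ge3$ and let $k$ be large. Constants in $O(\cdot)$ may depend on $D$. Set
$$B=2^k,\qquad Y=kB,\qquad b=100Y,\qquad\delta=2^{-\lceil2k^2/(D-2)\rceil},\qquad h_j=\delta b^{-j}.$$
We repeatedly use the fact that $\delta\cdot2^{O(k\log k)}\to0$. A *digit* is an element of $\{0,\dots,B-1\}$. For a string $t$ of digits, let
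$$\tau_j(t)=\sum_{i=1}^jt_ih_i\in[0,\delta).$$
Distinct strings of length $j$ give distinct integer multiples of $h_j$.

For $0\le j\le k$ and $|\theta|\le h_j/2$, we define an acyclic network $G_j(\theta)$. It has one entry node and one exit node for each *register value* $y\in\{0,\dots,Y\}$. The network $G_0(\theta)$ has an arc from entry $y$ to exit $y$ with cost $(z-\theta y)^2$.

For $j\ge1$, let $\theta^-=2(\theta-h_j)$ and $\theta^+=2h_j$. Note that $|\theta^\pm|\le3h_j\le h_{j-1}/2$. The network $G_j(\theta)$ consists of copies of
$$G_{j-1}(\theta^-),\qquad G_{j-1}(\theta^+),\qquad G_{j-1}(\theta^-),$$
with their costs multiplied by $\frac14$, $\frac12$ and $\frac14$. Its entries are those of the first copy, and its exits are those of the third. For all register values $y,y'$ such that the *increment* $y'-y$ is a digit, we add two arcs:

- an *up link* from exit $y$ of the first copy to entry $y'$ of the second;
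- a *down link* from exit $y'$ of the second copy to entry $y$ of the third.

Each has cost $-\frac18(\theta^-y-\theta^+y')^2$.

An entry-to-exit path $P$ consists of three *pieces* and two links. Its cost $Q_P(z)$ is a quadratic with leading coefficient one. Since $|\theta^-y-\theta^+y'|\le5h_jY=h_{j-1}/20$, we have
$$\text{total cost of the two links}\ \ge\ -h_{j-1}^2/1600.\tag{1}$$

Every path of $G_0(\theta)$ is called *consistent*, with the empty digit string. A path of $G_j(\theta)$ is *consistent with digits* $(t_1,\dots,t_j)$ if its three pieces are consistent with digits $(t_1,\dots,t_{j-1})$ and both links have increment $t_j$. By induction, a consistent path exits at the register value at which it enters. Also by induction, each digit string has a consistent path from entry $y$ whenever $y+jB\le Y$.

**Lemma 4.1 (Path Costs)** *Let $P$ be a path of $G_j(\theta)$ from entry $y$. If $P$ is consistent with digits $t$, then $Q_P(z)=(z-\tau_j(t)-\theta y)^2$. Otherwise, $Q_P(z)\ge h_j^2/16$ for all $z\in\mathbb R$.*

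*Proof:* We use induction on $j$, the case $j=0$ being the definition. By the induction hypothesis, all three pieces have nonnegative costs.

If some piece is inconsistent, then the pieces contribute at least $h_{j-1}^2/64$. If all pieces are consistent but two have different digits, then these two have unscaled costs $(z-a)^2$ and $(z-a')^2$ with $|a-a'|\ge h_{j-1}-6h_jY\ge h_{j-1}/2$. They contribute at least $(a-a')^2/8\ge h_{j-1}^2/32$. In both cases, (1) gives
$$Q_P(z)\ge h_{j-1}^2\Big(\frac1{64}-\frac1{1600}\Big)\ge\frac{h_j^2}{16}.$$

Now suppose that the pieces are consistent with the same digits $t$, and let their register values be $y,y',y''$. Put $u=z-\tau_{j-1}(t)$. Split the cost of the middle piece into two equal parts, and apply the identity
$$\tfrac14(u-a)^2+\tfrac14(u-a')^2-\tfrac18(a-a')^2=\tfrac12\Big(u-\frac{a+a'}2\Big)^2$$
once for each link. The result is
$$Q_P(z)=\tfrac12\big(u-h_j(y'-y)-\theta y\big)^2+\tfrac12\big(u-h_j(y'-y'')-\theta y''\big)^2 .$$
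If $y=y''$, then $P$ is consistent and this is the claimed formula. Otherwise, the centers of the two squares differ by $|h_j-\theta|\,|y-y''|\ge h_j/2$, so $Q_P(z)\ge h_j^2/16$. ■

Let $G$ be $G_k(0)$, with entry 0 as its source and exit 0 as its sink. It has $O(3^kYB)=2^{O(k)}$ arcs and a consistent source-sink path for every string of $k$ digits. Every level-zero arc has $|\theta y|\le3h_1Y=0.03\,\delta$. Together with (1), this shows that the linear and constant coefficients of every arc cost lie in $[-\delta,\delta]$.

For a source-sink path $P$, let $P_k=P$, and let $P_{j-1}$ be the first piece of $P_j$. Each $P_j$ starts from entry 0 of the first level-$j$ copy, and $Q_{P_j}$ denotes its unscaled cost in that copy. For $j\ge1$, define
$$t_j(P)=\text{the increment of the up link of }P_j,\qquad u_j^P(z)=\tfrac12Q_{P_j}'(z).$$
The function $u_j^P$ is affine with slope one, and it is a sum of contributions from individual arcs. If $P_j$ is consistent, then
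$$u_i^P(z)=z-\tau_i(t(P))\quad\text{for all }i\le j.\tag{2}$$
The next lemma shows that a cheap path reports the leading digits of $z$ correctly. Let $\eta=4^{-k}/32$.

**Lemma 4.2 (Reading Digits)** *For every source-sink path $P$, every $j\in\{1,\dots,k\}$ and every $z\in\mathbb R$,*
$$u_j^P(z)^2\le Q_{P_j}(z)\le4^kQ_P(z)+h_j^2/32 .$$
*If $Q_P(z)<\eta h_j^2$, then $P_j$ is consistent and $|z-\tau_j(t(P))|<h_j/4$.*

*Proof:* Every nonnegative quadratic $Q$ with leading coefficient one satisfies $(Q'/2)^2\le Q$, which gives the first inequality. By (1) and the nonnegativity of the other two pieces, $Q_{P_j}\le4Q_{P_{j+1}}+h_j^2/400$ for $j<k$. Since $4h_{j+1}^2/32+h_j^2/400\le h_j^2/32$, downward induction gives $Q_{P_j}\le4^{k-j}Q_P+h_j^2/32$. If $Q_P(z)<\eta h_j^2$, then $Q_{P_j}(z)<h_j^2/16$, and Lemma 4.1 gives the last claim. ■

## 5. Encoding a Formula along a Convex Curve

The logarithm in the objective requires a network that traces $e^z$. We treat a general curve
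$$g(z)=1+z+\frac{z^2}2+\sum_{a\ge3}g_az^a$$
with nonnegative rational coefficients and a positive radius of convergence. From now on, constants may also depend on $g$.

Suppose that each arc $e$ of a network carries two numbers $p_e$ and $q_e$. For a source-sink path $\pi$, write
$$p_\pi=1+\sum_{e\in\pi}p_e,\qquad q_\pi=1+\sum_{e\in\pi}q_e,\qquad\ell_\pi(z)=p_\pi z+q_\pi .$$
In the next theorem, one of these lines comes close to $g$ exactly when a given formula is satisfiable.

**Theorem 5.1 (Encoding)** *Fix $D\ge3$ and $g$, and let $k$ be sufficiently large. Let $\Phi$ be a formula in conjunctive normal form with $k^2$ variables and between 1 and $2^k$ clauses, all nonempty. In time $2^{O(k)}$, we can construct an acyclic network $H$ that has a source-sink path, rationals $p_e,q_e\in[-\delta,\delta]$ of $O(k^2)$ bits, and a rational $\Delta\in(0,\delta]$ with*
$$\log_2(1/\Delta)=\frac{2D}{D-2}\,k^2+O(k\log k),$$
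*such that the following statements hold.*

*(a) Every source-sink path has $|p_\pi-1|\le\delta/2$.*

*(b) If $\Phi$ is satisfiable, then $\ell_\pi(z)\ge g(z)-\Delta/4$ for some $\pi$ and some $z\in[-\delta,\delta]$.*

*(c) If $\ell_\pi(z)>g(z)-3\Delta/4$ for some $z\in[-\delta,\delta]$, then a satisfying assignment can be read from $\pi$.*

*Proof:* Split the variables into $k$ groups of $k$, so that a truth assignment is a string of $k$ digits.

*Decomposing the tangent lines.* Let $\varphi(z)=\sum_{a=3}^Dg_az^a$ and $T(z)=1+z+z^2/2+\varphi(z)$. There is a constant $\kappa$ such that
$$|\varphi''(z)|\le2\kappa\delta\quad\text{and}\quad|g(z)-T(z)|\le\kappa\delta^{D+1}\qquad\text{for }|z|\le\delta.\tag{3}$$
For a digit string $t$, write $s_j=t_jh_j$ and $\tau_j=\tau_j(t)$, and define
$$A_j=\varphi'(\tau_j)-\varphi'(\tau_{j-1}),\qquad C_j=\varphi(\tau_j)-\varphi(\tau_{j-1})-\varphi'(\tau_{j-1})s_j .$$
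The tangent of $\varphi$ at $\tau_j$ minus its tangent at $\tau_{j-1}$ equals $A_j(z-\tau_j)+C_j$. Both $A_j$ and $C_j$ are polynomials in $s_1,\dots,s_j$ of degree at most $D$. Their coefficients are nonnegative, and each of their monomials contains $s_j$.

Let $\mathcal J$ be the family of nonempty subsets of $\{1,\dots,k\}$ with at most $D$ elements. For $J\in\mathcal J$ with $\max J=j$, let $A_J(t)$ and $C_J(t)$ collect the monomials of $A_j$ and $C_j$ whose variables are exactly those indexed by $J$. They depend only on the digits in $J$. Since they are at most $A_j$ and $C_j$, (3) gives
$$0\le A_J(t)\le2\kappa\delta Bh_j,\qquad0\le C_J(t)\le\kappa\delta B^2h_j^2.\tag{4}$$
The tangent of $\varphi$ at zero vanishes, so telescoping gives, for $j=0,\dots,k$,
$$\sum_{J\in\mathcal J:\ \max J\le j}\big[A_J(t)(z-\tau_{\max J})+C_J(t)\big]=\varphi(\tau_j)+\varphi'(\tau_j)(z-\tau_j).\tag{5}$$

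*Constructing the network.* To *restrict digit $j$* of a copy of $G$ to a set of values, delete the up links of its first level-$j$ copy whose increments lie outside that set. A *block* consists of several restricted copies of $G$ that share only their source and sink. We use two kinds of blocks.

- The block of a clause has one copy for each $j$. In it, digit $j$ is restricted to the values that make some literal of the clause from group $j$ true. Thus $t(P)$ satisfies the clause for every path $P$ through the block.
- The block of a set $J\in\mathcal J$ has one copy for each of the $B^{|J|}$ ways to fix the digits in $J$, restricted accordingly. Thus $A_J(t(P))$ and $C_J(t(P))$ are constant on each copy.

Let $M$ be the number of blocks, so $|\mathcal J|<M\le2^{k+1}$. Join the blocks in series to form $H$, which has size $2^{O(k)}$. It has a source-sink path because the clauses are nonempty. A source-sink path $\pi$ selects a path of $G$ in each block. Let $Q_\pi(z)$ be the sum of their costs, and let $P^J$ be the path selected in the block of $J$. We assign to $\pi$ the function
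$$\ell_\pi(z)=1+z+\frac{z^2}2-\frac{Q_\pi(z)}{2M}+\sum_{J\in\mathcal J}\Big[A_J(t(P^J))\,u_{\max J}^{P^J}(z)+C_J(t(P^J))\Big].\tag{6}$$
The quadratic terms cancel, because $Q_\pi$ has leading coefficient $M$.

To distribute $\ell_\pi(z)-1-z$ over the arcs, give each arc $-1/(2M)$ times the affine part of its cost. In each copy in the block of $J$, also give each arc $A_J$ times its contribution to $u_{\max J}$, and add $C_J$ to the arc leaving the source. This defines $p_ez+q_e$. By (4), $A_J$ and $C_J$ are $O(\delta^2)$, so $|p_e|,|q_e|\le\delta/2+O(\delta^2)\le\delta$. These numbers have $O(k^2)$ bits.

Set $\Delta=\eta h_k^2/(4M)$. Since $h_k^2=\delta^24^{-k^2}(100k)^{-2k}$, this number has the stated size. Since $\delta^{D-2}\le4^{-k^2}$, we have $\delta^{D+1}/\Delta\le\delta\cdot2^{O(k\log k)}$. Thus, for large $k$,
$$|g(z)-T(z)|\le\Delta/4\qquad\text{for }|z|\le\delta.\tag{7}$$

*Part (a).* For a path $P$ of $G$, the number $-Q_P'(0)/2$ is a weighted average of the values $\theta y$ on its level-zero arcs. Differentiating (6) at zero therefore gives $|p_\pi-1|\le0.03\,\delta+O(M\delta^2)\le\delta/2$.

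*Part (b).* Let $t$ satisfy $\Phi$. Every block contains the consistent path with digits $t$. Select these paths and put $z=\tau_k(t)$. Then $Q_\pi(z)=0$. By (2) and (5), the sum in (6) equals $\varphi(z)$. Hence $\ell_\pi(z)=T(z)$, and (7) applies.

*Part (c).* By (7), we have $\ell_\pi(z)>T(z)-\Delta$. Write $Q=Q_\pi(z)$. Path costs are nonnegative, so each selected path has cost at most $Q$. Let $j$ be the largest index in $\{1,\dots,k\}$ with $Q<\eta h_j^2$, and let $j=0$ if there is none.

If $j\ge1$, then Lemma 4.2 shows that each selected path $P$ has $P_j$ consistent and $|z-\tau_j(t(P))|<h_j/4$. The numbers $\tau_j(t(P))$ are multiples of $h_j$, so they have a common value $\tau$. Hence all selected paths agree on their first $j$ digits. If $j=k$, then their common digit string satisfies every clause, and we are done.

Suppose that $j<k$, and put $\tau=0$ if $j=0$. Then $|z-\tau|\le h_j$, and $h_i^2\le Q/\eta$ for all $i>j$. By (2), (3) and (5), the terms of (6) with $\max J\le j$ add up to
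$$\varphi(\tau)+\varphi'(\tau)(z-\tau)\le\varphi(z)+\kappa\delta h_j^2\le\varphi(z)+\kappa\delta b^2Q/\eta .$$
For a term with $\max J=i>j$, Lemma 4.2 gives $u_i^{P^J}(z)^2\le4^kQ+h_i^2/32\le Q/\eta$. By (4), this term is at most $\kappa\delta(2B+B^2)Q/\eta\le\kappa\delta b^2Q/\eta$. Adding these bounds, we obtain
$$\ell_\pi(z)\le T(z)-\frac Q{2M}+\frac{M\kappa\delta b^2}{\eta}\,Q\le T(z)-\frac Q{4M}\le T(z)-\Delta .$$
The second inequality holds for large $k$ because $M^2b^2/\eta=2^{O(k)}$. The third uses $Q\ge\eta h_k^2$. This contradicts $\ell_\pi(z)>T(z)-\Delta$, so $j=k$. ■

## 6. Lower Bound for Display Location Effects

We now turn the paths of $H$ into assortments. The correspondence between paths and perfect matchings is standard. The additional work is to use only two revenue values and to make all items rank the locations in the same order.

**Lemma 6.1 (Reduction)** *Let $\Phi$ and $\Delta$ be as in Theorem 5.1 with $g(z)=e^z$. In time $2^{O(k)}$, we can construct a simple instance with the following property. If $\Phi$ is satisfiable, then any assortment with accuracy $\rho=\Delta/24$ yields a satisfying assignment in time $2^{O(k)}$.*

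*Proof:* Subdivide each arc $e$ of $H$ by four new nodes $e_1,e_2,e_3,e_4$, in this order. Create an item for each node other than the sink, and a location for each node other than the source. There are $n$ of each, with $2^k\le n\le2^{O(k)}$. In particular, $\delta\le n^{-10}$ for large $k$.

Call an item-location pair *allowed* if it is an arc of the subdivided network or if it pairs a node with itself. In a perfect matching of allowed pairs, following the matching from the source traces a path to the sink. The remaining nodes are permuted among themselves, so by acyclicity each is matched to itself. Thus the *allowed perfect matchings* correspond to the source-sink paths of $H$.

*The instance.* Give revenue 3 to all items $e_1$ and $e_3$, and revenue 2 to the other items. Number the locations $1,\dots,n$ so that $e_1,e_2,e_4,e_3$ are consecutive, in this order, for each arc $e$. Let
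$$\beta=n^{-5},\qquad c_l=\frac1n+\beta(n+1-2l),$$
so that $\sum_lc_l=1$. Define the preference weights by
$$r_iv_{il}=\begin{cases}c_l+3q_e-6p_e&\text{if }(i,l)=(e_1,e_2),\\ c_l+6p_e-2q_e&\text{if }(i,l)=(e_2,e_3),\\ c_l&\text{for any other allowed pair},\\ c_l-\beta&\text{for a pair that is not allowed.}\end{cases}$$
We have $r_i(v_{il}-v_{i,l+1})\ge\beta-18\delta>0$ and $r_iv_{il}=1/n+O(n^{-4})$. With $\lambda=1$, the instance is therefore simple.

In an allowed perfect matching, items $e_1,e_3$ occupy either locations $e_1,e_3$ or locations $e_2,e_4$. By our numbering, the two choices have the same sum of $c_l$. Hence the sum of $c_l$ over the locations of the revenue-3 items is a constant $\bar c\in[0,1]$. Set
$$v_0=1-\frac{\bar c}3-\frac{1-\bar c}2\in\Big[\frac12,\frac23\Big].$$
The two perturbations on arc $e$ together add $q_e$ to $R$, and they add $(3q_e-6p_e)/3+(6p_e-2q_e)/2=p_e$ to $W$. The matching of a path $\pi$ thus has $R=q_\pi$ and $W=p_\pi$.

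*Objective values.* Let $F=R/W+\log W$, which differs from $\mathsf{Obj}$ by a constant. For the matching of a path $\pi$,
$$p_\pi(F-1)=q_\pi+p_\pi\log p_\pi-p_\pi=\max_{z\in\mathbb R}\{\ell_\pi(z)-e^z\}.\tag{8}$$
The maximum is attained at $z=\log p_\pi$, which lies in $[-\delta,\delta]$ by Theorem 5.1(a).

Next, consider a perfect matching with a pair that is not allowed. It has $R\le1-\beta+9n\delta$. The weight of an item varies by $O(n^{-4})$ across locations, so comparison with an allowed perfect matching gives $W=1+O(n^{-3})$. Since $1/W+\log W=1+O((W-1)^2)$, for large $k$ we have
$$F=\frac{R-1}W+\frac1W+\log W\le1-\frac{n^{-5}}2+O(n^{-6})<1-\Delta.\tag{9}$$

Finally, placing an unused item $i$ in an empty location increases $F$. Indeed, the derivative of $F$ with respect to the added weight is $(r_i+1-R/W)/W$, which is positive because $R/W<3$.

*Decoding.* Suppose that $\Phi$ is satisfiable. By (8) and Theorem 5.1(a) and (b), the optimal value of $F$ is at least $1-\Delta/3$. Every assortment has $\mathsf{Obj}\le4$. An assortment with accuracy $\Delta/24$ therefore has
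$$F\ge1-\Delta/3-\Delta/6=1-\Delta/2.$$
Complete it to a perfect matching, which preserves this inequality. By (9), the result is the matching of a path $\pi$. By (8), we have $\ell_\pi(z)-e^z\ge-p_\pi\Delta/2>-3\Delta/4$ at $z=\log p_\pi$. Theorem 5.1(c) now gives a satisfying assignment. ■

The main result follows by choosing $D$ large.

**Theorem 6.2 (Optimality of the Exponent)** *Consider the Revenue-Utility problem on simple display location instances.*

*(a) Under SETH, for no $\epsilon>0$ is there an algorithm that, given an instance and $\rho$, finds an assortment with accuracy $\rho$ in time $S^{o(\log S)}\rho^{-(1/2-\epsilon)}$.*

*(b) Under ETH, no algorithm finds an optimal assortment in time $S^{o(\log S)}$.*

*Proof:* Suppose that an algorithm as in (a) exists. We may assume that $\epsilon<1/2$. Choose $D$ with $(1-2\epsilon)D/(D-2)<1-\epsilon$.

Take a formula with $\nu$ variables and any fixed clause width. Let $k=\lceil\sqrt\nu\rceil$, and add unused variables to reach $k^2=\nu+O(\sqrt\nu)$. The number of distinct clauses is polynomial in $\nu$, so it is at most $2^k$ for large $\nu$. Formulas with no clause or with an empty clause are trivial.

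Build the instance of Lemma 6.1, run the algorithm with $\rho=\Delta/24$, and accept if decoding produces a satisfying assignment. This procedure decides satisfiability. Since $S=2^{O(k)}$, its running time is
$$2^{o(k^2)}\rho^{-(1/2-\epsilon)}=2^{\left((1-2\epsilon)\frac D{D-2}+o(1)\right)\nu}=O\big(2^{(1-\epsilon)\nu}\big).$$
This holds for every clause width, contradicting SETH.

For (b), apply the same procedure to 3-SAT with $D=3$ and an exact algorithm. Its running time is $2^{o(k^2)}=2^{o(\nu)}$. ■

A different choice of $g$ gives the same bound for a classical problem. In *minimum-product bipartite matching*, each edge has two positive costs, and we seek a perfect matching that minimizes the product of its two total costs.

**Corollary 6.3 (Minimum-Product Matching)** *Under SETH, for no $\epsilon>0$ can minimum-product bipartite matching be approximated within a factor of $1+\rho$ in time $S^{O(1)}\rho^{-(1/2-\epsilon)}$.*

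*Proof:* Apply Theorem 5.1 with $g(z)=2-\sqrt{1-2z}$, and take the bipartite graph of allowed pairs from Lemma 6.1. Give each pair $(e_1,e_2)$ the costs $1/n+p_e$ and $1/n-p_e-2q_e$. Give every other allowed pair the costs $1/n$ and $1/n$. The matching of $\pi$ has product $\Pi=p_\pi(4-p_\pi-2q_\pi)$, and differentiation gives
$$\max_{z\le1/2}\{\ell_\pi(z)-g(z)\}=\frac{1-\Pi}{2p_\pi},$$
attained at $z=(1-p_\pi^{-2})/2\in[-\delta,\delta]$.

If $\Phi$ is satisfiable, then some matching has $\Pi\le1+0.6\Delta$. With $\rho=\Delta/24$, an approximate solution has $\Pi\le1+\Delta$. Its path satisfies the condition of Theorem 5.1(c), because $\Delta/(2p_\pi)<3\Delta/4$. The running time calculation is that of Theorem 6.2. ■

This exponent is also attained. Minimize $w$ times the first cost plus $1/w$ times the second, over a geometric grid of values of $w$. An error of $s$ in $\log w$ loses a factor of at most $\cosh^2s$ in the product, so a grid spacing of order $\sqrt\rho$ suffices.

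## 7. The Other Applications

Sumida et al. (2021) describe four more applications:

- Nested cardinality constraints limit the number of products offered from each set in a laminar family.
- Discrete price menus allow at most one of $K$ prices for each item.
- A price ladder assigns each item one of $K$ distinct prices, with better items priced at least as high.
- Precedence constraints have the form $x_i\le x_j$.

In both pricing models, the weight of an item may depend on its price in any way.

**Proposition 7.1 (Short Candidate Lists)** *With $n$ items, the number of linear pieces of $\mathsf{LP}(\cdot)$ is $O(n^2)$ under nested cardinality constraints, $O(n^2K^2)$ under discrete price menus, at most $2nK$ under a price ladder, and at most $n+1$ under precedence constraints.*

The proof is in Appendix A. The first two bounds use the sorting argument of Rusmevichientong et al. (2010), and the last is the usual nesting of parametric optima (Topkis 1978). Davis et al. (2017) give polynomial algorithms for revenue maximization with price ladders under the nested logit model. We prove the ladder bound directly, so that it covers weights that are not monotone in price.

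The method of Eisner and Severance (1976) finds a maximizer for every piece with a number of LPs proportional to the number of pieces. In these four applications, we therefore obtain in polynomial time a list that contains an optimal assortment for every $\lambda$. Evaluating the list numerically gives accuracy $\rho$ in time polynomial in $S$ and $\log(1/\rho)$.

## 8. Conclusion

The dependence on accuracy in the scheme of Sumida et al. (2021) can be improved from $\rho^{-1}$ to $\rho^{-1/2}$. Under SETH, the exponent can go no lower, even for display location instances with two revenue values and a common ranking of the locations.

The lower bound is conditional and asymptotic. Our reduction takes subexponential time, so it does not prove that the display location problem is NP-hard. It also relies on location effects that differ across items. If $v_{il}$ is the product of an item weight $v_i$ and a location factor, then a maximizer for $\mathsf{LP}(\gamma)$ is determined by the order and signs of the numbers $(r_i-\gamma)v_i$, and $O(n^2)$ candidates suffice. It would be interesting to locate the boundary between these two cases, for example in terms of the rank of the matrix $(v_{il})$.

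## Appendix A: Proof of Proposition 7.1

*Cardinality constraints and price menus.* The feasible assortments are the independent sets of a laminar matroid. The greedy solution depends only on the order and signs of the numbers $(r_i-\gamma)v_i$. These change at $O(|\mathcal N|^2)$ values of $\gamma$, where $|\mathcal N|$ is $n$ or $nK$.

*Precedence constraints.* Let the product sets $X$ and $X'$ be maximizers at $\gamma<\gamma'$. Both $X\cup X'$ and $X\cap X'$ are feasible. Hence the contribution of $X'\setminus X$ is nonpositive at $\gamma$ and nonnegative at $\gamma'$. The contribution of a nonempty set is strictly decreasing in the parameter, so $X'\subseteq X$. This gives at most $n+1$ pieces.

*Price ladder.* Represent a solution by its price vector $p$, and let $v_i(p_i)$ be the weight of item $i$. The objective is $\sum_i(p_i-\gamma)v_i(p_i)$, and its slope in $\gamma$ is $-V(p)$, where $V(p)=\sum_iv_i(p_i)$. Feasible vectors are closed under the componentwise minimum $\wedge$ and maximum $\vee$. Since the objective is separable, so are the maximizers at any $\gamma$.

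Fix $\gamma$ and two maximizers $p\le p'$. Let $a_i$ and $a_i'$ be the contributions of item $i$ to their objective values, and let $\bar r$ be the highest menu price.

Suppose first that $\gamma<\bar r$. All prices in a maximizer exceed $\gamma$, since otherwise we could improve it by raising the low prices to the first menu price above $\gamma$. For a menu price $c>\gamma$, the vector $(p\vee c)\wedge p'$ is feasible. It charges $p_i$ when $p_i\ge c$, charges $p_i'$ when $p_i'<c$, and otherwise charges $c$, which contributes a positive amount. Comparing it with $p$ gives
$$\sum_{i:\,p_i'<c}a_i'\le\sum_{i:\,p_i<c}a_i .$$
This inequality extends to all real $c\in(\gamma,\bar r]$ by rounding $c$ up to a menu price, and it is an equality for $c>\bar r$. Multiplying by $(c-\gamma)^{-2}$ and integrating over $c>\gamma$ gives $V(p')\le V(p)$.

The greatest maximizer at $\gamma$ therefore has the largest slope among the maximizers, so it remains the greatest maximizer just to the right of $\gamma$. The set of maximizers is constant on the interior of each piece. At a breakpoint, the greatest maximizer of the left piece is still optimal, so it lies below that of the right piece. The two differ because their slopes differ. Prices can rise by at most $n(K-1)$ steps in total, so there are at most $n(K-1)$ breakpoints below $\bar r$.

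Now suppose that $\gamma>\bar r$, so all contributions are negative. For any real $c$, the vector that charges $p_i'$ when $p_i'\ge c$ and $p_i$ otherwise is feasible. Its value is at least $\sum_{i:\,p_i'\ge c}a_i'+\sum_{i:\,p_i<c}a_i$. Comparing it with $p$ gives
$$\sum_{i:\,p_i'\ge c}a_i'\le\sum_{i:\,p_i\ge c}a_i .$$
Multiplying by $-(\gamma-c)^{-2}$ and integrating over $c<\gamma$ gives $V(p')\ge V(p)$. By the same argument as before, the least maximizer strictly decreases at each breakpoint above $\bar r$, so there are at most $n(K-1)$ of these.

Counting $\bar r$ itself, there are at most $2n(K-1)+1$ breakpoints, and hence at most $2nK$ pieces. ■
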